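# Optimal stochastic approximation rates for DR-submodular maximization with convex functional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a DR-submodular function under convex expectation constraints, using $I$ stochastic first-order samples. Ju, Wang and Xu give the ratio $1-1/e$ for monotone objectives and $(1-h)/4$ for non-monotone ones, where $h$ is the least $\ell_\infty$-norm of a feasible point. Their expected error and constraint violation are $O(I^{-1/3})$. We reduce both to $O(I^{-1/2})$, without Lipschitz gradients or a known feasible point. If Slater's condition is also dropped, the error remains $O(I^{-1/2})$ and the violation is $O(\sqrt{\log I/I})$. We prove matching lower bounds on the joint rate in both regimes. We also show that linearization inequalities, designed for known feasible sets, can be used under expectation constraints at the rate $\tilde O(I^{-1/2})$. For packing constraints this raises the non-monotone ratio from $1/4$ to $2\sqrt3-3>0.464$.

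**Keywords:** DR-submodular maximization, Functional constraints, Stochastic approximation, Approximation ratio, Sample complexity

## 1 Introduction

Budget allocation, influence maximization and data summarization all involve rewards with diminishing returns. The resources that a decision consumes are often as uncertain as its reward. The feasible region is then defined by expectations. One cannot project onto it, and must learn it from the same data as the objective.

The problem considered in this paper is

$$
\max_{x\in X}\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\ \ i\in[m]:=\{1,\dots,m\}. \tag{1.1}
$$

Here $X\subseteq[0,1]^n$ is a known compact convex set, $f_0$ is nonnegative and DR-submodular, and $f=(f_1,\dots,f_m)^T$ has convex components. A sample $\xi$ provides a stochastic gradient $\nu_0(x,\xi)$ of $f_0$, an estimate $F(x,\xi)$ of $f(x)$, and a matrix $\nu(x,\xi)$ whose rows $\nu_i(x,\xi)$ are stochastic subgradients of the $f_i$.

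Let $x^*$ solve (1.1). For a ratio $\gamma$, we judge an output $\hat x\in X$ by its *error* $\gamma f_0(x^*)-\mathbb E[f_0(\hat x)]$ and its *violation* $\mathbb E\|[f(\hat x)]_+\|$.

The positive part is inside the expectation, so the output itself must be nearly feasible. This is the main difficulty. A random iterate of a primal-dual method may be feasible on average and still often far from feasible. Averaging the iterates restores feasibility, but need not preserve the value of a nonconcave objective.

### 1.1 Related Work

**DR-submodular maximization**

For a known feasible set, continuous greedy [3] and its Frank-Wolfe version [2] give the ratio $1-1/e$ for monotone objectives. For non-monotone objectives over general convex sets, [9] obtain $(1-h)/4$, and [16] prove this ratio optimal. With stochastic gradients, both ratios are attainable with error $O(I^{-1/2})$ [25]. The underlying reduction to online linear optimization is abstracted as upper-linearizability in [18]. For down-closed sets, [1] give a linearization with ratio $2\sqrt3-3$; the optimal threshold for such sets is studied in [26]. These methods need direct access to the feasible set.

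**Constrained stochastic optimization**

For convex objectives, the rate $O(I^{-1/2})$ is known with constants that depend on a Lagrange multiplier [22]. The switching method of [13], which goes back to Polyak, avoids multipliers. It tests feasibility at each iteration, and a fresh test of accuracy $\epsilon$ costs about $\epsilon^{-2}$ samples.

The closest work to ours is that of Ju, Wang and Xu [12], who solve (1.1) by a double-loop augmented Lagrangian method. Their Corollaries 4.5 and 5.3 state the ratios $(1-h)/4$ and $1-1/e$ with error and violation $O(I^{-1/3})$. They assume Lipschitz gradients and Slater's condition. In the non-monotone case they also need a feasible minimizer of $\|\cdot\|_\infty$ over $X$ as input. Their proofs estimate the signed means $\mathbb E[f_i(\hat x)]$, and the passage to positive parts requires a further argument. We compare with their results as stated and do not rely on them.

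**Online constrained stochastic optimization**

With convex losses and stochastic constraints, [23] obtain $O(\sqrt T)$ regret and cumulative violation under Slater's condition. Building on the exponential potentials of [20], the authors of [24] remove that condition, with violation $O(\sqrt T\log T)$. Monotone DR-submodular rewards under linear stochastic constraints are treated in [19, 17]; the latter obtain $O(\sqrt T)$ approximate regret and $O(T^{3/4})$ violation.

One can combine the linearizations of [25, 18] with [23] or [24] to get error $O(I^{-1/2})$ at a random iterate. Since those violation bounds allow cancellation between rounds, this controls only signed means of the constraints.

### 1.2 Our contributions

Let $\sigma\ge0$ be the Slater margin of (1.1), which our algorithms do not need to know. Scale parameters are suppressed in this summary.

1. **Faster rates under weaker assumptions.** At both ratios of [12], we obtain
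$$
\text{error}=O\big(I^{-1/2}\big),\qquad \text{violation}=O\Big(I^{-1/2}\sqrt{1+\log\min\{\sqrt I,1/\sigma\}}\Big)
$$
(Theorems 4.1, 4.2 and 5.1). Under the assumptions of [12], the sample complexity falls from $O(\epsilon^{-3})$ to $O(\epsilon^{-2})$. The dependence of the violation on the margin falls from $1/\sigma$ to $\sqrt{\log(1/\sigma)}$.

2. **A larger ratio for packing constraints.** A general reduction makes linearizations usable in (1.1) with a nearly feasible output (Theorem 6.3). It loses only a power of $\log I$ and introduces no dimension factor. Combined with [1], it gives the ratio $2\sqrt3-3$ (Corollary 6.4), where [12] gives $1/4$.

3. **Matching lower bounds.** At the ratios $1-1/e$ and $(1-h)/4$, the minimax value of the larger of error and violation is $\Theta(I^{-1/2})$ with a fixed Slater margin. It is $\Theta(\sqrt{\log I/I})$ without one (Theorems 7.1 and 7.2).

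Unlike those of [12], our step sizes use upper bounds on the diameter and on the oracle's second moments.

### 1.3 Notations, assumptions and organization

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\Pi_X$ for projection onto $X$. Inequalities between vectors and the operations $[\cdot]_+$, $\vee$, $\wedge$ are coordinatewise. The number $D>0$ is a known upper bound on the diameter of $X$.

**Assumption 1.1.** *The function $f_0:[0,1]^n\to\mathbb R_+$ is continuously differentiable and DR-submodular, that is, $\nabla f_0(x)\ge\nabla f_0(y)$ whenever $x\le y$. Each $f_i$, $i\in[m]$, is convex on $X$, and $\mathcal C:=\{x\in X: f(x)\le\mathbf 0\}$ is nonempty.*

**Assumption 1.2.** *Samples are i.i.d. There are known constants $G,M>0$ and $L\ge0$ such that, for all $x\in X$ and $i\in[m]$,*
$$
\mathbb E[\nu_0(x,\xi)]=\nabla f_0(x),\qquad \mathbb E[F(x,\xi)]=f(x),\qquad \mathbb E[\nu_i(x,\xi)]\in\partial f_i(x),
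$$
$$
\mathbb E\|\nu_0(x,\xi)\|^2\le G^2,\qquad \mathbb E\|F(x,\xi)\|^2\le M^2,\qquad \mathbb E\|\nu(x,\xi)\|^2\le L^2 .
$$

Both assumptions are in force throughout. We set
$$
H=\sqrt{M^2+4L^2D^2},\qquad h=\min_{x\in\mathcal C}\|x\|_\infty,\qquad \sigma=\max_{x\in X}\min_{i\in[m]}(-f_i(x))\in[0,H],
$$
$$
\ell_I=1+\log\min\{\sqrt I,\ H/\sigma\},\qquad\text{with } H/0=\infty .
$$
The assumptions of [12] imply ours with $G=M_2$, $M=M_1$, $L=\sqrt mM_3$ and $\sigma\ge M_4$, in their notation. Under their Assumption 1.5, $h=\min_{x\in X}\|x\|_\infty$.

**Remark 1.1.** We use the following standard inequalities [11, 5]. For $x,y\in[0,1]^n$,
$$
2f_0(x)+\langle\nabla f_0(x),y-x\rangle\ \ge\ f_0(x\vee y)\ \ge\ (1-\|x\|_\infty)f_0(y). \tag{1.2}
$$
If $f_0$ is monotone, concavity along nonnegative directions also gives
$$
\langle\nabla f_0(x),y\rangle\ge\langle\nabla f_0(x),x\vee y-x\rangle\ge f_0(y)-f_0(x). \tag{1.3}
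$$

Section 2 describes the main algorithm, and Section 3 collects its basic estimates. Sections 4, 5 and 6 treat the non-monotone, monotone and down-closed cases. Section 7 gives the lower bounds, and Section 8 concludes.

## 2 Algorithm framework

The method of [12] builds many Frank-Wolfe trajectories and returns the endpoint of a random one. We spend all samples on one trajectory. Its directions $v_1,\dots,v_I\in X$ are the successive iterates of a single primal-dual recursion. Its endpoint is an affine function of $\bar v=\frac1I\sum_tv_t$. Thus the objective can be analyzed along the trajectory, while the constraints benefit from averaging.

Put $v(s)=v_t$ for $s\in[\frac{t-1}I,\frac tI)$, and define
$$
x(s)=\mathcal M\Big(s,\int_0^sv(r)\,dr\Big),\qquad s\in[0,1].
$$
The map $\mathcal M$ and a weight $\omega:[0,1]\to[0,1]$ are specified in Sections 4 and 5. In round $t$ we draw $s_t$ uniformly from $[\frac{t-1}I,\frac tI)$, draw a fresh sample $\xi_t$, and set
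$$
g_t=\omega(s_t)\,\nu_0(x(s_t),\xi_t). \tag{2.1}
$$
The point $x(s_t)$ depends only on $s_t$ and $v_1,\dots,v_t$. Querying a random point of each step, as in [7], eliminates the discretization error.

We keep the dual vector $\lambda_t$ in a ball of radius 2. A scalar $u_t$ records how far it has tried to leave that ball. As $u_t$ grows, the objective receives less weight and the constraints receive more. With $\eta=1/(5\sqrt I)$, let
$$
a_t=\frac12-\frac{t-1}{4I},\qquad \theta_t=\eta e^{-a_tu_t},\qquad \rho_t=\eta\sqrt{u_t}.
$$
The updates are
$$
\begin{aligned}
v_{t+1}&=\Pi_X\Big(v_t+\frac{D\theta_t}{G}g_t-\frac{D^2\rho_t}{H}\nu(v_t,\xi_t)^T\lambda_t\Big),\\
\tilde\lambda_{t+1}&=\Big[\lambda_t+\frac{\rho_t}{H}F(v_t,\xi_t)\Big]_+,\qquad \Delta_t=\big[\|\tilde\lambda_{t+1}\|-2\big]_+,\\
\lambda_{t+1}&=\frac{2\tilde\lambda_{t+1}}{2+\Delta_t},\qquad u_{t+1}=u_t+\min\{\Delta_t,1\}.
\end{aligned}\tag{2.2}
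$$

> **Algorithm 1**
>
> **Input:** $I$, $\mathcal M$, $\omega$ and any $v_1\in X$.
>
> 1. Set $\lambda_1=\mathbf 0$ and $u_1=1$.
> 2. For $t=1,\dots,I$, compute $g_t$ by (2.1) and apply (2.2).
>
> **Output:** $\hat x=x(1)$.

A single greedy trajectory coupled with dual weights appears in [5] for known constraints. Our exponential weighting is related to [20, 24], and its time-dependent exponent to the potentials of [14].

## 3 Auxiliary lemmas

Let $\mathbb E_t$ denote expectation conditional on the history before round $t$. The next three lemmas concern only the recursion (2.2). They hold for any compact convex $X$ of diameter at most $D$, and any vectors $g_t$ revealed in round $t$ with $\mathbb E_t\|g_t\|^2\le G^2$. The proofs are in Appendix A.

The first lemma compares the directions with a feasible point.

**Lemma 3.1.** *For every $x\in\mathcal C$, $\ \frac1I\sum_{t=1}^I\mathbb E\langle g_t,x-v_t\rangle\le 9GD/\sqrt I$.*

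The second shows that $u_t$ grows at most logarithmically, and has bounded mean under Slater's condition.

**Lemma 3.2.** $\mathbb E[u_{I+1}]\le6\ell_I$.

This controls the violation at the average direction.

**Lemma 3.3.** $\mathbb E\|[f(\bar v)]_+\|\le31H\sqrt{\ell_I/I}$.

For the choice (2.1), averaging over $s_t$ and $\xi_t$ turns Lemma 3.1 into
$$
\mathbb E\int_0^1\omega(s)\langle\nabla f_0(x(s)),x^*-v(s)\rangle\,ds\le\frac{9GD}{\sqrt I}. \tag{3.1}
$$

## 4 Non-monotone case

Fix a starting point $x^0\in X$ and take
$$
\mathcal M(s,p)=\frac{x^0+p}{1+s},\qquad \omega(s)=\frac{1+s}2. \tag{4.1}
$$
This is the continuous-time form of the Frank-Wolfe rule in [9, 12], and we use the same Lyapunov function. Each $x(s)$ is a convex combination of points of $X$.

**Theorem 4.1.** *Algorithm 1 with (4.1) satisfies*
$$
\frac{1-\|x^0\|_\infty}{4}f_0(x^*)-\mathbb E[f_0(\hat x)]\le\frac{9GD}{2\sqrt I},\qquad
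\mathbb E\|[f(\hat x)]_+\|\le\frac12\|[f(x^0)]_+\|+\frac{31}2H\sqrt{\frac{\ell_I}I}.
$$

*Proof.* The path is continuous and piecewise smooth, with
$$
\dot x(s)=\frac{v(s)-x(s)}{1+s},\qquad 1-\|x(s)\|_\infty\ge\frac{1-\|x^0\|_\infty}{1+s}.
$$
By (1.2), for all but finitely many $s$,
$$
\begin{aligned}
\frac{d}{ds}\big[(1+s)^2f_0(x(s))\big]&=(1+s)\big[2f_0(x(s))+\langle\nabla f_0(x(s)),v(s)-x(s)\rangle\big]\\
&\ge(1-\|x^0\|_\infty)f_0(x^*)-2\omega(s)\langle\nabla f_0(x(s)),x^*-v(s)\rangle .
\end{aligned}
$$
The left side integrates to $4f_0(\hat x)-f_0(x^0)\le4f_0(\hat x)$. Taking expectations and using (3.1) proves the first bound.

Since $\hat x=(x^0+\bar v)/2$, convexity gives $f(\hat x)\le(f(x^0)+f(\bar v))/2$. Lemma 3.3 now proves the second. □

With the starting point assumed in [12], Theorem 4.1 gives the ratio $(1-h)/4$ and the term $\|[f(x^0)]_+\|$ vanishes. Such a point need not be supplied. We can compute a substitute by running (2.2) on the known convex set
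$$
X'=\{(x,r): x\in X,\ D\|x\|_\infty\le r\le D\}.
$$

**Theorem 4.2.** *For every even $I$, there is an algorithm that uses $I$ samples, is given neither $h$ nor a feasible point, and returns $\hat x\in X$ with*
$$
\frac{1-h}4f_0(x^*)-\mathbb E[f_0(\hat x)]\le\frac{13GD}{\sqrt I},\qquad \mathbb E\|[f(\hat x)]_+\|\le60H\sqrt{\frac{\ell_I}I}.
$$

*Proof.* Run (2.2) for $I/2$ rounds on $X'$, with constraints $f(x)\le\mathbf 0$ and $g_t=(\mathbf 0,-1/D)$. Valid parameters for this run are $D'=\sqrt2D$ and $G'=1/D$, so $H'\le\sqrt2H$. The Slater margin is unchanged. The logarithmic factor is therefore at most $\ell_I+\log\sqrt2\le1.35\,\ell_I$.

Let $(x^0,\bar r)$ be the average iterate. Apply Lemma 3.1 with the comparator $(x^\circ,Dh)$, where $x^\circ\in\mathcal C$ and $\|x^\circ\|_\infty=h$. Together with Lemma 3.3 this gives
$$
\mathbb E\|x^0\|_\infty\le\frac{\mathbb E[\bar r]}D\le h+\frac{18}{\sqrt I},\qquad \mathbb E\|[f(x^0)]_+\|\le73H\sqrt{\frac{\ell_I}I}.
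$$
Now run Algorithm 1 from $x^0$ on the remaining samples, and apply Theorem 4.1 conditionally on $x^0$. The violation bound follows from $(73+31\sqrt2)/2<60$. The error is at most
$$
\frac{7GD}{\sqrt I}+\frac{9f_0(x^*)}{2\sqrt I}.
$$
If $f_0(x^*)\le\frac43GD$, this is at most $13GD/\sqrt I$. Otherwise, since $\|\nabla f_0\|\le G$ on $X$, every $x\in X$ satisfies $f_0(x)\ge f_0(x^*)-GD\ge f_0(x^*)/4$. The error is then nonpositive. □

## 5 Monotone case

Suppose that $f_0$ is nondecreasing and, as in [12], that $\mathbf 0\in X$. The origin need not be feasible. We use the continuous greedy path
$$
\mathcal M(s,p)=p,\qquad \omega(s)=e^{s-1}, \tag{5.1}
$$
which stays in $X$.

**Theorem 5.1.** *In this case Algorithm 1 with (5.1) satisfies*
$$
\Big(1-\frac1e\Big)f_0(x^*)-\mathbb E[f_0(\hat x)]\le\frac{9GD}{\sqrt I},\qquad \mathbb E\|[f(\hat x)]_+\|\le31H\sqrt{\frac{\ell_I}I}.
$$

*Proof.* Here $\dot x(s)=v(s)$, so (1.3) gives
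$$
\frac d{ds}\big[e^{s-1}f_0(x(s))\big]\ge e^{s-1}f_0(x^*)-\omega(s)\langle\nabla f_0(x(s)),x^*-v(s)\rangle .
$$
Integrate over $[0,1]$, and use $f_0(\mathbf 0)\ge0$ and (3.1). The second bound is Lemma 3.3, because $\hat x=\bar v$. □

The definition of $\ell_I$ yields the following summary of both cases.

**Corollary 5.2.** *In Theorems 4.2 and 5.1 the error is $O(I^{-1/2})$. The violation is $O(I^{-1/2})$ under Slater's condition, and $O(\sqrt{\log I/I})$ in general.*

## 6 Down-closed case

For down-closed sets a larger ratio is available from the following result.

**Fact** ([1, Theorem 4.2 and Lemma 5.2]). *There is a Borel map $\mathcal R$ on $[0,1]^n$, independent of $f_0$, with $\mathbf 0\le\mathcal R(v)\le v$, and there is a Borel field $g$ such that*
$$
f_0(x)\le\frac{f_0(\mathcal R(v))}{2\sqrt3-3}+\langle g(v),x-v\rangle\qquad\text{for all }x,v\in[0,1]^n. \tag{6.1}
$$
*If the conditions on $\nu_0$ in Assumption 1.2 hold on the whole cube, then one gradient sample gives an unbiased estimate of $g(v)$ with second moment $O(n^2G^2)$.*

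Inequality (6.1) concerns a single point $v$, so we can no longer average. We need individual iterates that are certified to be nearly feasible. Testing each of $\epsilon^{-2}$ iterates separately would cost $\epsilon^{-4}$ samples.

Differences of constraint values are cheaper to estimate. For $v,v'\in X$ and $U$ uniform on $[0,1]$, integrating subgradients along the segment gives
$$
\mathbb E\big[\nu(v'+U(v-v'),\xi)(v-v')\big]=f(v)-f(v'). \tag{6.2}
$$
This estimator has second moment at most $L^2\|v-v'\|^2$, so tracking a move of length $r$ costs about $r^2/\epsilon^2$ samples. We design a method that makes only $\tilde O(r^{-2})$ such moves at every scale $r$.

Let $g:X\to\mathbb R^n$ be any Borel field with a one-sample unbiased estimator $\hat g$ of second moment at most $\hat G^2$. Rescale the variable, the field and the constraints so that $D=\hat G=H=1$. For an integer $J\ge1$, set
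$$
T=4^J,\qquad \eta=2^{-J},\qquad B=42J^2,\qquad \epsilon=B\eta,\qquad r_j=2^{1-j}\quad(0\le j\le J).
$$

> **Algorithm 2**
>
> Choose $v_1\in X$. Set $V_1=0$ and $y_1^j=\mathbf 0$ for all $j$. For $t=1,2,\dots$, while $t\le T$ and $V_t<2B$:
>
> 1. Set $w_t=v_1+\sum_jy_t^j$ and $v_t=\Pi_X(w_t)$. Let $n_t=(w_t-v_t)/\|w_t-v_t\|$, with $n_t=\mathbf 0$ if $w_t=v_t$.
> 2. Compute the estimate $\hat f_t$ of $f(v_t)$ from Lemma 6.2.
> 3. Draw a fresh sample $\xi_t$. If $\|[\hat f_t]_+\|\le2\epsilon$, *accept* round $t$ and set $q_t=\hat g(v_t)$. Otherwise set $q_t=-\nu(v_t,\xi_t)^T[\hat f_t]_+/\|[\hat f_t]_+\|$.
> 4. Set $d_t=q_t\mathbb 1\{\|q_t\|\le1/\eta\}-n_t$.
> 5. For each $j$, let $y_{t+1}^j$ be the projection of $y_t^j+\eta d_t$ onto the ball of radius $r_j$ about the origin. Let $\Delta_t^j$ be the distance moved by this projection.
> 6. Set $V_{t+1}=V_t+\sum_jr_j\Delta_t^j$.
>
> **Output:** $\hat v=v_t$ for a uniformly random accepted round $t$, or $\hat v=v_1$ if there is none.

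Step 3 is the switching rule of [13]. Adding the iterates of several learners appears in [6], the correction $n_t$ comes from [8], and our estimates are organized in a tree as in [10]. The additional ingredient is the clock $V_t$. It bounds the movement of the iterates at every scale, and it also enters the regret bound with a negative sign.

The following two lemmas are proved in Appendix B.

**Lemma 6.1.** *If $s\le t$, $0\le k\le J$ and $V_t-V_s\le r_k^2$, then $\|v_t-v_s\|\le7Jr_k$.*

**Lemma 6.2.** *Step 2 can be implemented with $O(J^4T)$ samples in total on every run, so that with probability at least $1-1/T$ we have $\|\hat f_t-f(v_t)\|\le\epsilon$ in all rounds.*

We state the resulting guarantee in the original scale.

**Theorem 6.3.** *There is an absolute constant $c$ such that, for every $I\ge2$, one can compute $\hat v\in X$ from at most $I$ samples with*
$$
\mathbb E\langle g(\hat v),x^*-\hat v\rangle\le\frac{c\,\hat GD\log^4I}{\sqrt I},\qquad \mathbb E\|[f(\hat v)]_+\|\le\frac{c\,H\log^4I}{\sqrt I}.
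$$

*Proof.* Run Algorithm 2 in the normalized scale, and let $\tau$ be its last round. Sums over $t$ run from 1 to $\tau$.

*A pathwise bound.* Step 5 gives $\|y_{t+1}^j\|^2+2r_j\Delta_t^j\le\|y_t^j+\eta d_t\|^2$. Summing over $t$,
$$
-\eta\sum_t\langle d_t,y_t^j\rangle\le\frac{\eta^2}2\sum_t\|d_t\|^2-r_j\sum_t\Delta_t^j .
$$
Since $r_0=2$, we also have
$$
\eta\sum_t\langle d_t,x^*-v_1\rangle\le\Big\|\eta\sum_td_t\Big\|\le2+\sum_t\Delta_t^0\le2+\frac{V_{\tau+1}}2 .
$$
Adding these inequalities over all $j$ yields
$$
\eta\sum_t\langle d_t,x^*-w_t\rangle\le2+\frac{J+1}2\eta^2\sum_t\|d_t\|^2-\frac{V_{\tau+1}}2. \tag{6.3}
$$

*Passing to conditional means.* In this proof $\mathbb E_t$ conditions on everything before Step 3 of round $t$. Put $\bar q_t=\mathbb E_tq_t$. Since $\mathbb E_t\|q_t\|^2\le1$, truncation changes the mean of $q_t$ by at most $\eta$, and the truncated mean has norm at most 1. The projection property gives $\langle n_t,w_t-x^*\rangle\ge\|w_t-v_t\|$. Hence
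$$
\langle\bar q_t,x^*-v_t\rangle\le\langle\mathbb E_td_t,x^*-w_t\rangle+\eta. \tag{6.4}
$$

For adapted variables $Y_t\le1$, the inequality $e^y\le1+y+y^2$ shows that the exponentials of the partial sums of $Y_t-\mathbb E_tY_t-\mathbb E_tY_t^2$ form a supermartingale. By Ville's inequality, with probability at least $1-1/T$,
$$
\sum_tY_t\le\sum_t(\mathbb E_tY_t+\mathbb E_tY_t^2)+\log T .
$$
We have $\eta\|d_t\|\le2$, $\mathbb E_t\|d_t\|^2\le4$ and $\|x^*-w_t\|\le5$. We may therefore take $Y_t=\eta^2\|d_t\|^2/4$, and also $Y_t=-\eta\langle d_t,x^*-w_t\rangle/10$. As $\eta^2T=1$ and $\log T\le1.5J$, with probability at least $1-2/T$,
$$
\eta^2\sum_t\|d_t\|^2\le8+6J,\qquad \eta\sum_t\langle\mathbb E_td_t-d_t,x^*-w_t\rangle\le10+15J .
$$
Combining these bounds with (6.3) and (6.4) gives
$$
\eta\sum_t\langle\bar q_t,x^*-v_t\rangle\le3J^2+22J+17-\frac{V_{\tau+1}}2\le B-\frac{V_{\tau+1}}2 .
$$
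Either $\tau=T$ or $V_{\tau+1}\ge2B$. In both cases,
$$
\sum_t\langle\bar q_t,x^*-v_t\rangle\le\epsilon\tau. \tag{6.5}
$$

*The output.* Suppose that (6.5) and the event of Lemma 6.2 both hold. In a rejected round put $\mu=[\hat f_t]_+/\|[\hat f_t]_+\|$. Convexity and $f(x^*)\le\mathbf 0$ give
$$
\langle\bar q_t,x^*-v_t\rangle\ge\langle\mu,f(v_t)\rangle\ge\|[\hat f_t]_+\|-\epsilon>\epsilon .
$$
By (6.5), some round is accepted, and the average of $\langle g(v_t),x^*-v_t\rangle$ over accepted rounds is at most $\epsilon$. Every accepted round also has $\|[f(v_t)]_+\|\le3\epsilon$.

The exceptional event has probability at most $3/T$, and on it both quantities are at most 1. The two expectations are thus at most $\epsilon+3/T$ and $3\epsilon+3/T$.

Finally, take the largest $J$ whose sample bound $O(J^44^J)$ is at most $I$. Then $\epsilon=O(\log^4I/\sqrt I)$. If there is no such $J$, then $I$ is bounded by an absolute constant and any point of $X$ suffices. □

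**Corollary 6.4.** *Suppose that $X$ is down-closed, each $f_i$, $i\in[m]$, is nondecreasing, and the conditions on $\nu_0$ hold on $[0,1]^n$. Then $I\ge2$ samples suffice to find $\hat x\in X$ with*
$$
(2\sqrt3-3)f_0(x^*)-\mathbb E[f_0(\hat x)]=O\Big(\frac{nGD\log^4I}{\sqrt I}\Big),\qquad \mathbb E\|[f(\hat x)]_+\|=O\Big(\frac{H\log^4I}{\sqrt I}\Big).
$$

*Proof.* Apply Theorem 6.3 to the field in (6.1) and return $\hat x=\mathcal R(\hat v)$. Since $\mathbf 0\le\hat x\le\hat v$, we have $\hat x\in X$ and $f(\hat x)\le f(\hat v)$. □

The ratio and the factor $n$ both come from [1]. Any better inequality of the form (6.1), with a corresponding estimator, transfers in the same way.

## 7 Hard examples

An *$I$-sample algorithm* is given $X,D,G,M,L$. In each of $I$ rounds it adaptively chooses two points of $X$. It then observes, on a fresh sample, $\nu_0$ at the first point and $(F,\nu)$ at the second. It may be randomized, and it returns a point of $X$. We call an instance *normalized* if $GD\le1$ and $H\le1$. The proofs for this section are in Appendix C.

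The first result shows that no positive ratio admits an error smaller than order $I^{-1/2}$.

**Theorem 7.1.** *Let $\gamma\in(0,1]$. For every $I$-sample algorithm there is a normalized instance, with $f_0$ linear and nondecreasing, $X$ down-closed and $\sigma=1/2$, on which the error is at least $\gamma^{3/2}/(6\sqrt I)$.*

The second shows that, without a Slater margin, the factor $\sqrt{\log I}$ is necessary. This remains so even if a much larger error is allowed.

**Theorem 7.2.** *Fix $\beta\in(0,1/2]$ and one of the following classes of normalized instances:*

1. *$f_0$ is monotone and $\mathbf 0\in X$, with $\gamma=1-1/e$;*
2. *$h\in[0,1)$ is fixed and a feasible minimizer of $\|\cdot\|_\infty$ over $X$ is given, with $\gamma=(1-h)/4$.*

*For all sufficiently large $I$, every $I$-sample algorithm with error at most $I^{-\beta}$ throughout the class has violation at least $\frac1{32}\sqrt{\beta\log I/I}$ on some instance of the class.*

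The proof uses a rare-event testing argument, similar in spirit to [4]. That argument alone fails when $\gamma<1$, because an algorithm could offset occasional poor outputs by exceeding $\gamma f_0(x^*)$ on other runs. We rule this out with symmetry-gap instances taken from [21, 16], whose dimension grows with $I$.

**Remark 7.1.** The oracle of [12] also returns an unbiased estimate of $f_0(x)$, with no bound on its variance. This does not affect either theorem. The estimate can equal $f_0(x)/p$ with an arbitrarily small probability $p$, and zero otherwise.

## 8 Conclusion

At the ratios $1-1/e$ and $(1-h)/4$, the optimal joint rate of error and violation for (1.1) is $I^{-1/2}$ with a fixed Slater margin, and $\sqrt{\log I/I}$ without one. One recursion attains both rates without knowing the margin. For packing constraints, the ratio $2\sqrt3-3$ is attainable at the rate $I^{-1/2}$ up to logarithms. We have not determined the best power of the logarithm in that result, or the exact dependence on $\sigma$ between the two regimes.

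## A Proofs of auxiliary lemmas in Section 3

Replace $v,g,F,\nu,\sigma$ by $v/D$, $g/G$, $F/H$, $D\nu/H$, $\sigma/H$. We may then assume $D=G=H=1$. Writing $F_t=F(v_t,\xi_t)$ and $N_t=\nu(v_t,\xi_t)$, we have
$$
\mathbb E_t\big[\|F_t\|^2+4\|N_t\|^2\big]\le1 .
$$
Put $\delta_t=\min\{\Delta_t,1\}$. The sequence $u_t$ is nondecreasing, with $1\le u_t\le t$. Also $\frac14\le a_t\le\frac12$ for $t\le I+1$.

For a fixed $x\in X$, define
$$
z_t=(v_t-x,\lambda_t),\qquad \tilde z_{t+1}=(v_{t+1}-x,\tilde\lambda_{t+1}),\qquad b_t=(\theta_tg_t-\rho_tN_t^T\lambda_t,\ \rho_tF_t).
$$
Then $\|z_t\|^2\le5$. Nonexpansiveness of projections and the definition of $\Delta_t$ give
$$
\|z_{t+1}\|^2+4\Delta_t\le\|\tilde z_{t+1}\|^2\le\|z_t+b_t\|^2. \tag{A.1}
$$
Since $\|\lambda_t\|\le2$,
$$
\mathbb E_t\|b_t\|^2\le2\theta_t^2+2\rho_t^2\le4\eta^2u_t. \tag{A.2}
$$
Convexity gives $f(v_t)+(\mathbb E_tN_t)(x-v_t)\le f(x)$. As $\lambda_t\ge\mathbf 0$, it follows that
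$$
\mathbb E_t\langle z_t,b_t\rangle\le\theta_t\langle\mathbb E_tg_t,v_t-x\rangle+\rho_t\langle\lambda_t,f(x)\rangle. \tag{A.3}
$$

### A.1 Proof of Lemma 3.1

Let $x\in\mathcal C$ and $\Psi_t=(1+\|z_t\|^2)/\theta_t$. By definition,
$$
\theta_t/\theta_{t+1}=e^{a_{t+1}\delta_t}\,e^{-u_t/(4I)} .
$$
Convexity of the exponential gives $e^{a_{t+1}\delta_t}\le1+(\sqrt e-1)\delta_t\le1+\frac23\delta_t$. Since $1+\|z_{t+1}\|^2\le6$, (A.1) implies
$$
e^{a_{t+1}\delta_t}(1+\|z_{t+1}\|^2)\le1+\|z_{t+1}\|^2+4\delta_t\le1+\|z_t+b_t\|^2 .
$$
Moreover $u_t\le I$, so $e^{-u_t/(4I)}\le1-\frac{7u_t}{32I}\le1-4\eta^2u_t$. Therefore
$$
\theta_t\Psi_{t+1}\le1-4\eta^2u_t+\|z_t+b_t\|^2 .
$$
By (A.2), (A.3) and $f(x)\le\mathbf 0$, we obtain $\mathbb E_t\Psi_{t+1}\le\Psi_t+2\langle\mathbb E_tg_t,v_t-x\rangle$. Summing over $t$ gives
$$
\mathbb E[\Psi_{I+1}]+2\sum_{t=1}^I\mathbb E\langle g_t,x-v_t\rangle\le\Psi_1\le\frac{2\sqrt e}\eta. \tag{A.4}
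$$
The lemma follows from $\Psi_{I+1}\ge0$ and $5\sqrt e<9$. □

### A.2 Proof of Lemma 3.2

In (A.4), each term of the sum is at least $-1$, and $\Psi_{I+1}\ge e^{u_{I+1}/4}/\eta$. Hence
$$
\mathbb E\big[e^{u_{I+1}/4}\big]\le2\sqrt e+2\eta I\le4\sqrt I .
$$
Jensen's inequality gives $\mathbb E[u_{I+1}]\le6(1+\log\sqrt I)$.

Now suppose $\sigma>0$, and choose $x\in X$ with $f(x)\le-\sigma\mathbf 1$. Put $u_*=4\log(1/\sigma)$ and $\phi(z)=[\|z\|-\sqrt2]_+^2$. As the squared distance to a ball, $\phi$ satisfies
$$
\phi(z+b)\le\phi(z)+\langle\nabla\phi(z),b\rangle+\|b\|^2 .
$$
Its gradient is a nonnegative multiple of $z$, and vanishes when $\|z\|\le\sqrt2$.

If $\|z_t\|>\sqrt2$, then $\|\lambda_t\|>1$. If also $u_t\ge u_*$, then (A.3) gives
$$
\mathbb E_t\langle z_t,b_t\rangle\le\theta_t-\rho_t\sigma\le\eta(e^{-u_*/4}-\sigma)=0 .
$$
Thus $\mathbb E_t\phi(\tilde z_{t+1})\le\phi(z_t)+4\eta^2u_t$ whenever $u_t\ge u_*$.

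If $\Delta_t>0$, then $\|z_{t+1}\|^2\ge4$. The derivative of $w\mapsto(\sqrt w-\sqrt2)^2$ exceeds $1/4$ on $[4,\infty)$. So (A.1) implies $\phi(z_{t+1})+\Delta_t\le\phi(\tilde z_{t+1})$, which also holds trivially when $\Delta_t=0$.

Let $\tau$ be the first $t\le I$ with $u_t\ge u_*$, or $I+1$ if there is none. Then $u_\tau\le u_*+1$, and the event $\{\tau\le t\}=\{u_t\ge u_*\}$ is known before round $t$. Sum the preceding inequalities over $t\ge\tau$. Since $\phi(z_\tau)\le(\sqrt5-\sqrt2)^2<1$,
$$
\mathbb E[u_{I+1}]\le u_*+1+\mathbb E\sum_{t=\tau}^I\Delta_t\le u_*+2+\frac4{25}\mathbb E[u_{I+1}].
$$
Consequently $\mathbb E[u_{I+1}]\le\frac{25}{21}(u_*+2)\le6(1+\log(1/\sigma))$. □

### A.3 Proof of Lemma 3.3

The dual update gives $\rho_tF_t\le\tilde\lambda_{t+1}-\lambda_t$, so
$$
\sum_tF_t\le\sum_t\frac{\lambda_{t+1}-\lambda_t}{\rho_t}+\sum_t\frac{\tilde\lambda_{t+1}-\lambda_{t+1}}{\rho_t}.
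$$
The sequence $1/\rho_t$ is nonincreasing and $\lambda_1=\mathbf 0$. Summation by parts therefore bounds the norm of the first sum on the right by $2/\eta$. The second has norm at most $\sum_t\Delta_t/\rho_t$.

We have $\Delta_t\le\delta_t+\Delta_t^2/4$ and $\Delta_t\le\rho_t\|F_t\|$. Since $u_{t+1}\le2u_t$, we also have $\delta_t/\sqrt{u_t}\le(1+\sqrt2)(\sqrt{u_{t+1}}-\sqrt{u_t})$. Together these give
$$
\Big\|\Big[\sum_tF_t\Big]_+\Big\|\le\frac{1+\sqrt2}\eta\sqrt{u_{I+1}}+\frac14\sum_t\rho_t\|F_t\|^2 .
$$
The step $\rho_t$ is known before round $t$. By Lemma 3.2, the expectation of the right side is at most
$$
\Big(5(1+\sqrt2)+\frac1{20}\Big)\sqrt{6\ell_II}\le30\sqrt{\ell_II}.
$$
Orthogonality of martingale differences gives $\mathbb E\|\sum_t(f(v_t)-F_t)\|\le\sqrt I$. Finally, $f(\bar v)\le\frac1I\sum_tf(v_t)$, and $\|[\cdot]_+\|$ is monotone and subadditive. This proves the lemma. □

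## B Proofs of lemmas in Section 6

### B.1 Proof of Lemma 6.1

Put $p_t^j=\eta\sum_{i<t}d_i-y_t^j$, so that $\|p_{t+1}^j-p_t^j\|=\Delta_t^j$. Substituting $y_t^j=y_t^k+p_t^k-p_t^j$ for $j<k$ gives
$$
w_t=v_1+\sum_{j<k}(p_t^k-p_t^j)+\Big(ky_t^k+\sum_{j\ge k}y_t^j\Big).
$$
The term in the last parentheses has norm at most $(k+2)r_k$. Between rounds $s$ and $t$, the first sum changes by at most
$$
\sum_{i=s}^{t-1}\Big(k\Delta_i^k+\sum_{j<k}\Delta_i^j\Big)\le\frac{k(V_t-V_s)}{r_k}\le kr_k .
$$
Hence $\|v_t-v_s\|\le\|w_t-w_s\|\le(3k+4)r_k\le7Jr_k$. □

### B.2 Proof of Lemma 6.2

We use the geometric median-of-means estimator [15]. Let a random vector have second moment at most $S^2$, and let $p\le1/2$. The estimator finds the mean within Euclidean distance $a$, with probability at least $1-p$, from $O((1+S^2/a^2)\log(1/p))$ independent copies. The implied constant is absolute.

For $0\le k\le J$, divide $[0,\infty)$ into consecutive half-open cells of length $r_k^2$. These partitions are nested. In round $t$, let $t_k$ be the first round whose clock lies in the same level-$k$ cell as $V_t$, and let $t_{J+1}=t$. Then $t_0\le\dots\le t_{J+1}$ and
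$$
f(v_t)=f(v_{t_0})+\sum_{k=0}^J\big(f(v_{t_{k+1}})-f(v_{t_k})\big). \tag{B.1}
$$
Estimate each term with fresh samples when it first occurs, and store the result. Use $F$ for the first term and (6.2) for the others. Let $\hat f_t$ be the sum of the stored estimates.

For each estimate, require accuracy $14J\eta\le\epsilon/(J+2)$ and failure probability $1/((J+2)T^2)$. The points involved are fixed before the samples are drawn, so this probability bound holds conditionally on the past. There are at most $(J+2)T$ estimates. A union bound proves the accuracy claim.

It remains to count samples. By Lemma 6.1, the estimator of a level-$k$ difference has second moment at most $49J^2r_k^2$. Since $r_k^2T\ge4$, one such term costs $O(Jr_k^2T)$ samples.

For $k<J$, the term is determined by a level-$(k+1)$ cell meeting $[0,2B)$, and there are $O(J^2/r_k^2)$ such cells. For $k=J$, there are at most $T=4/r_J^2$ terms. Each level therefore costs $O(J^3T)$ samples.

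The first term of (B.1) takes $O(J^2)$ values, each costing $O(JT)$ samples. The total is $O(J^4T)$. □

## C Proofs of theorems in Section 7

### C.1 Proof of Theorem 7.1

Let $k=\lceil4/\gamma\rceil$ and $X=\{x\in\mathbb R_+^k:\sum_ix(i)\le1\}$. Take $D=\sqrt2$, $G=1/\sqrt2$ and the deterministic constraint $f_1\equiv-1/2$.

Put $p=\gamma/(4I)$ and choose $j\in[k]$ uniformly. Let $f_0(x)=G\sqrt p\,x(j)$. The oracle returns $Ge_j/\sqrt p$ with probability $p$ and $\mathbf 0$ otherwise, where $e_j$ is the $j$th unit vector. It is unbiased and has second moment $G^2$.

Some response is nonzero with probability at most $\gamma/4$. If all responses vanish, the output is independent of $j$. Thus $\mathbb E[\hat x(j)]\le\gamma/4+1/k\le\gamma/2$. Averaged over $j$, the error is at least $\frac\gamma2G\sqrt p\ge\gamma^{3/2}/(6\sqrt I)$. □

### C.2 Proof of Theorem 7.2

Set $k=\lceil I^{\beta/2}\rceil$ and $\delta=\frac12\sqrt{\beta\log I/I}$.

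*Symmetric instances.* For the first class, take
$$
Y=\mathrm{conv}\{\mathbf 0,e_1,\dots,e_k\},\qquad \varphi(y)=1-\prod_{i=1}^k(1-y(i)).
$$
For the second, take
$$
Y=\mathrm{conv}\big(\{(\mathbf 0,h\mathbf 1)\}\cup\{(e_i,\mathbf 1-e_i):i\in[k]\}\big)\subseteq[0,1]^{2k},\qquad \varphi(y)=\sum_{i=1}^ky(i)(1-y(k+i)).
$$
For large $I$ we have $1-1/k\ge h$. The last $k$ coordinates of every point of the second set then have mean at least $h$. So $(\mathbf 0,h\mathbf 1)$ minimizes $\|\cdot\|_\infty$ over it.

In both cases $\varphi$ is a nonnegative DR-submodular polynomial on the cube, with partial derivatives in $[-1,1]$. Both $\varphi$ and $Y$ are invariant under cyclic shifts of $[k]$, applied to both halves in the second case. Put $\psi(y)=\sum_{i\le k}y(i)$. Then $\varphi\le\psi\le1$ on $Y$, and $\max_Y\varphi=1$.

At a shift-invariant $y\in Y$, the two functions equal $1-(1-\psi/k)^k\le1-e^{-\psi}+1/k$ and $(1-h)\psi(1-\psi)+\psi^2/k$, respectively. In either case, such a point satisfies
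$$
\varphi(y)\le\gamma+\frac1k-\frac\gamma4\,\mathbb 1\{\psi(y)\le1/4\}. \tag{C.1}
$$

*Hiding the optimum.* Let $X=Y^r$ and $D=\sqrt{2kr}$, where $r$ is chosen below. Draw independent uniform shifts $\pi_1,\dots,\pi_r$. For $x=(x^1,\dots,x^r)$, define
$$
A_\pi x=\frac1r\sum_j\pi_jx^j,\qquad \bar Ax=\mathbb E_\pi[A_\pi x],\qquad f_0(x)=\frac{\varphi(A_\pi x)}{6k},\qquad \bar f_0(x)=\frac{\varphi(\bar Ax)}{6k}.
$$
The matrix $A_\pi$ is nonnegative and maps $X$ onto $Y$. Hence $f_0$ is DR-submodular, is monotone in the first case, and has maximum $1/(6k)$ on $X$.

Both gradients have norm at most $G_0=\sqrt{2k/r}/(6k)$. Put $e(x)=\nabla f_0(x)-\nabla\bar f_0(x)$. With $U$ uniform on $[0,1]$, the objective oracle returns
$$
\nu_0(x,\xi)=\nabla\bar f_0(x)+2G_0\frac{e(x)}{\|e(x)\|}\,\mathbb 1\Big\{U<\frac{\|e(x)\|}{2G_0}\Big\},
$$
where the last term is zero if $e(x)=\mathbf 0$. This oracle is unbiased and bounded by $G=3G_0$, and $GD=1$.

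The vector $\nabla\varphi(\bar Ax)$ is shift-invariant. Block $j$ of $e(x)$ therefore equals $\pi_j^{-1}(\nabla\varphi(A_\pi x)-\nabla\varphi(\bar Ax))/(6kr)$, and so
$$
\frac{\|e(x)\|}{2G_0}\le\|\nabla\varphi(A_\pi x)-\nabla\varphi(\bar Ax)\| .
$$
Independence of the shifts gives $\mathbb E_\pi\|A_\pi x-\bar Ax\|^2\le2k/r$. Since $\varphi$ and $\nabla\varphi$ are Lipschitz, we can fix $r$ so large that, for every $x\in X$,
$$
\mathbb E_\pi\frac{\|e(x)\|}{2G_0}\le\frac1{kI},\qquad \mathbb E_\pi|\varphi(A_\pi x)-\varphi(\bar Ax)|\le\frac1k. \tag{C.2}
$$

*The constraint.* Take $m=1$ and
$$
F(x,\xi)=\tfrac12\big(\delta(\psi(\bar Ax)-1)+\zeta\big).
$$
Here $\zeta\in\{-1,1\}$ is independent of $U$ and has mean $\mu\in\{0,\delta\}$. The constraint gradient is returned exactly and does not depend on $\mu$.

We may take $M=(1+\delta)/2$ and $L=\frac\delta2\sqrt{k/r}$. Then $H^2=(1+\delta)^2/4+2\delta^2k^2\le1$ for large $I$. If $\mu=0$, all of $X$ is feasible. If $\mu=\delta$, then $f_1(x)=\frac\delta2\psi(\bar Ax)$. The same minimizer of $\|\cdot\|_\infty$ is feasible in both cases, so all these instances belong to the class.

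*A reference run.* Run the algorithm with the same internal randomness and the same $\zeta_1,\dots,\zeta_I$, but answer every objective query by $\nabla\bar f_0$. Call its output $\tilde x$. This run is independent of $\pi$ and of the variables $U$. By (C.2) and a union bound over its queries, the real output $\hat x$ differs from $\tilde x$ with probability at most $1/k$.

Let $E=\{\psi(\bar A\tilde x)\le1/4\}$, and write $\mathbb P_\mu$ for probability under the mean $\mu$. For $\mu=0$, average the assumed error bound over $\pi$. With (C.1) and (C.2), this gives
$$
\gamma-6kI^{-\beta}\le\mathbb E[\varphi(A_\pi\hat x)]\le\mathbb E[\varphi(\bar A\tilde x)]+\frac2k\le\gamma+\frac3k-\frac\gamma4\mathbb P_0(E).
$$
Hence $\mathbb P_0(E)\le60I^{-\beta/2}/\gamma$.

The likelihood ratio of $\mathbb P_\delta$ to $\mathbb P_0$ is $\prod_t(1+\delta\zeta_t)$. Its second moment under $\mathbb P_0$ is $(1+\delta^2)^I\le I^{\beta/4}$. By the Cauchy-Schwarz inequality,
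$$
\mathbb P_\delta(E)\le\sqrt{60I^{-\beta/4}/\gamma}\longrightarrow0 .
$$
For large $I$ and $\mu=\delta$, it follows that $\psi(\bar A\hat x)>1/4$ with probability at least $1/2$. The violation, averaged over $\pi$, is then at least $\delta/16=\frac1{32}\sqrt{\beta\log I/I}$. Some fixed $\pi$ attains this bound. □
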